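# DISCOUNTED CONTROL OF DENUMERABLE SYSTEMS: WHEN AN EXACTLY OPTIMAL RULE CAN BE FOUND

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider a system which occupies, at each time $t=0,1,\ldots$, a state in $I=\{0,1,2,\ldots\}$. In state $i$ one of $K_i<\infty$ decisions is taken. Decision $k$ costs $w_{ik}$ and moves the system to $j$ with probability $q_{ij}(k)$. We call $p=(i,k)$ a *pair* and the collection $\{q_{ij}(k)\}$ the *law*. A rule $R$ may use the whole history and may randomize. Let $P_t(p\mid i,R)$ be the probability of the pair $p$ at time $t$ when the initial state is $i$. For bounded costs and a fixed $\alpha$, $0<\alpha<1$, put

$$\psi(i,\alpha,R)=\sum_{t=0}^\infty\alpha^t\sum_pP_t(p\mid i,R)\,w_p,\qquad V(i)=\inf_R\psi(i,\alpha,R).$$

A rule is *optimal* if it attains $V(i)$ for every $i$. A *stationary rule* will always be a non-randomized one, that is, a function $f$ assigning a decision to each state.

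Derman [5] proved, by way of Tychonoff's theorem, that an optimal stationary rule exists. We ask how far "exists" can be improved to "can be found". There are two natural meanings of the latter.

The first concerns information only. Let $W$ be the set of rational cost arrays with all $|w_p|\le1$, and let $w|s$ denote the costs at the states less than $s$. A *procedure* assigns to each $(i,w|s)$ either a decision at $i$ or the instruction to wait. Its *answer* at $i$ is the first decision it names as $s=0,1,\ldots$. It *solves* $w$ if it answers at every state and its answers form an optimal rule. Thus a procedure may depend in any way on the law and on $\alpha$, and may read as many costs as it likes, but each answer must rest on finitely many. The procedures form a countable product of finite sets. A *random procedure* is a Borel probability measure on this product.

The second meaning is algorithmic, and here $\alpha$ is always taken to be rational. A law is *effective* if each distribution $q_{i\cdot}(k)$ is rational with finite support and an algorithm lists these distributions when given $i$. A cost is *effective* if it belongs to $W$ and an algorithm gives each $w_p$ exactly. A rule is *computable* if an algorithm gives its decision probabilities, after any history, to any prescribed accuracy.

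The results depend on one invariant. Associate with each pair the *row*

$$m_{ik}(j)=\mathbf 1_{\{j=i\}}-\alpha q_{ij}(k),\qquad j\in I,$$

whose $\ell^1$ norm is at most 2. Spans and linear independence refer to finite combinations, and a family containing a repeated row is dependent. The rows $m_{if(i)}$, $i\in I$, of a stationary rule are independent, because the coefficients $c$ of a vanishing combination satisfy $\|c\|_1\le\alpha\|c\|_1$. Let $U_f$ be their span and $U$ the span of all rows. Define the *defect* of $f$ by

$$d(f)=\dim U/U_f .$$

It does not involve the costs. We shall prove the following.

* **Arbitrary laws.** One procedure solves all of $W$ if and only if every defect is zero. Countably many procedures suffice if and only if every defect is finite. If some defect is infinite, every random procedure fails with probability one on some $w\in W$.
* **Graphs.** Fix an effectively given graph of permitted transitions, with finite out-degrees and a loop at each state. All effective laws and costs on it have computable optimal rules if and only if it contains no infinite family of disjoint infinite paths.
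* **Random walks.** Fix any controlled random walk on $\mathbb Z^r$ with finitely many step distributions, rational, of finite support, and not all equal. All effective costs have computable optimal rules if and only if $r=1$.

It is known from the theory of forecast horizons that finitely many data identify a unique optimal initial decision, while ties can prevent this (see [1], [3]). Nachbar and Zame [10] found computable strategies in a discounted repeated game which have no computable best response, and Dargaj and Simonsen [4] extended this to a general class of games. Those results give particular control problems, on trees of histories, with no computable optimal rule. Here the law or the graph is prescribed in advance, and we obtain necessary and sufficient conditions. To our knowledge these three characterizations are new.

We use the following standard fact ([2], [5]). The function $V$ is the uniform limit of value iteration, and it is the only bounded solution $v$ of

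$$\min_k\,(w_{ik}-m_{ik}\cdot v)=0,\qquad i\in I.\tag{1}$$

Set $\delta_p=w_p-m_p\cdot V\ge0$ and $O(i)=\{k:\delta_{ik}=0\}$. Telescoping gives

$$\psi(i,\alpha,R)-V(i)=\sum_{t=0}^\infty\alpha^t\sum_pP_t(p\mid i,R)\,\delta_p .\tag{2}$$

Hence the optimal stationary rules are the points of the compact space $\prod_iO(i)$.

If a computable rule $R$ is optimal, we can search, for each $i$, for an initial decision to which $R$ gives positive probability. By (2) that decision lies in $O(i)$. Therefore, to exclude computable optimal rules it is enough to exclude stationary ones.

## 2. Existence Theorem

We begin with the sufficient condition, whose sharpness is the subject of Section 3.

**Theorem 1:** *For every law and every $\alpha$ there is a countable family of procedures with the following property. If $w\in W$ and every stationary rule optimal for $w$ has finite defect, then some member of the family solves $w$. If in addition $\alpha$ is rational and the law and $w$ are effective, then an algorithm lists $O(i)$ when given $i$. In particular, there is then a computable optimal stationary rule.*

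**Proof:** The numbers $\delta_p$ are easy to approximate, and the difficulty is to tell which of them vanish. We shall use compactness to place each in a finite list of candidates. The member of the family will be specified by a finite amount of advice. For rank information used as advice in finite-dimensional computation, see Ziegler [11].

**Lemma 1.** *For each pair $p$ and each $n$ there is a function $\delta_p^{(n)}$ of finitely many costs such that $|\delta_p^{(n)}-\delta_p|\le2^{-n}$ throughout $W$. In the effective case its value is a rational number given by an algorithm.*

**Proof:** Put $v_0=0$ and

$$v_{t+1}(i)=\min_k\Big\{w_{ik}+\alpha\sum_jq_{ij}(k)v_t(j)\Big\}.$$

In the supremum norm, $\|v_t\|\le1/(1-\alpha)$ and $\|v_t-V\|\le\alpha^t/(1-\alpha)$. Each minimum is over a finite set, and each series can be truncated with an error that is uniform on $W$. By induction, $v_t(i)$ is a uniform limit of functions of finitely many costs. The same is then true of $V(i)$ and $\delta_p$. In the effective case no truncation is needed and $v_t(i)$ is computed exactly. This proves the lemma.

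Let $O_n(i)=\{k:\delta_{ik}^{(n)}\le2^{-n}\}$. This set contains $O(i)$, and equals it for all large $n$.

Fix $w$ as in the theorem. Call a finite set $X$ of pairs *free* if, for some optimal stationary rule $f$, the family

$$(m_{if(i)})_{i\in I},\quad(m_p)_{p\in X}$$

is independent. We then call $f$ a *witness* for $X$. The empty set is free.

**Lemma 2.** *Some free set is maximal under inclusion.*

**Proof:** Otherwise there are free sets $X_1\subsetneq X_2\subsetneq\cdots$. The witnesses for $X_n$ form a non-empty subset of $\prod_iO(i)$. It is closed, since a dependence involves only finitely many rows. These subsets decrease with $n$, so they have a common point $f$. This $f$ is optimal and has infinite defect, contrary to hypothesis. This proves the lemma.

Let $X$ be a maximal free set, let $f^*$ be a witness for it, and put $\xi=(\delta_p)_{p\in X}$. Let $F$ be the countable field generated by $\alpha$ and the $q_{ij}(k)$. Let $\Lambda$ be the space of affine forms on $\mathbb R^X$ which have coefficients in $F$ and vanish at $\xi$.

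The advice is $(X,\Lambda)$. Since $\Lambda$ is a subspace of a finite-dimensional space over $F$, there are only countably many possibilities. Given the advice, we decide as follows whether $\delta_u=0$ for a pair $u$.

First, search for $T$ and $n$ such that, for every $g\in\prod_{i<T}O_n(i)$, the family

$$(m_{ig(i)})_{i<T},\quad(m_p)_{p\in X},\quad m_u\tag{3}$$

is dependent. This search ends. Indeed, by the maximality of $X$, every optimal stationary rule makes (3) dependent for some $T$. By compactness one $T$ serves for all of them. For large $n$ we then have $O_n(i)=O(i)$ for every $i<T$.

Next, keep those $g$ for which (3) becomes independent when $m_u$ is omitted. For each of them there is a unique expansion

$$m_u=\sum_{i<T}b_i\,m_{ig(i)}+\sum_{p\in X}a_p\,m_p ,$$

and its coefficients lie in $F$. Define

$$L_g(y)=w_u-\sum_{i<T}b_i\,w_{ig(i)}-\sum_{p\in X}a_p\,(w_p-y_p).$$

The restriction of $f^*$ is among the $g$ that are kept. Applying its expansion to $V$ gives $L_g(\xi)=\delta_u$. Thus $\delta_u$ is one of the finitely many numbers $L_g(\xi)$.

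The space $\Lambda$ tells us which of these numbers are non-zero. By approximating $\xi$ we find $\eta>0$ such that all the non-zero ones have absolute value at least $\eta$. Now either $\delta_u=0$ or $\delta_u\ge\eta$, and Lemma 1 decides which.

Doing this for every pair at $i$ determines $O(i)$ from finitely many costs. The procedure answers with the least element of $O(i)$. In the effective case $F=\mathbb Q$, the advice can be written into a finite program, and every step is algorithmic. This proves Theorem 1.

## 3. Counter-Examples

Our first result shows that the hypothesis of finite defect cannot be relaxed for any law.

**Theorem 2:** *Let the law and $\alpha$ be arbitrary.*

*(a) One procedure solves every $w\in W$ if and only if $d(f)=0$ for every $f$.*

*(b) If $d(f)<\infty$ for every $f$, then countably many procedures suffice for $W$, and some random procedure solves every $w\in W$ with positive probability.*

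*(c) If $d(f)=\infty$ for some $f$, then for every random procedure there is a $w\in W$ which it solves with probability zero. In particular, no countable family of procedures suffices.*

**Proof:** Part (b) follows from Theorem 1 on giving positive mass to each member of the family. If all defects vanish, the advice in that theorem is $X=\emptyset$, $\Lambda=\{0\}$ for every $w$. This gives the sufficiency in (a).

For the remaining assertions we need a way to break one tie, arbitrarily late, without disturbing any other tie or altering any cost already assigned.

We assign costs to the states in order, and call a state *open* once its costs are assigned. We also keep a finitely supported function $v$, initially zero. The *slack* of a pair $p$ at an open state is $w_p-m_p\cdot v$, and $p$ is *tight* if its slack is zero. At all times the slacks will be non-negative, every open state will have a tight pair, and the rows of the tight pairs will be independent. There are two moves.

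*Opening.* Let $s$ be the first state that is not open. Choose a non-empty set $J$ of decisions at $s$ whose rows, together with those of the tight pairs, are independent. Assign costs at $s$ so that exactly the decisions in $J$ are tight there.

*Release.* Choose a tight pair at a state which has another tight pair, and make its slack positive.

Either move may change $v$. Neither changes a cost already assigned, or the tightness of any other pair.

**Lemma 3.** *The moves can be carried out, one at a time, so that the following holds. Any sequence of moves which opens every state produces a $w\in W$ for which $O(i)$ consists of the decisions that were tight when $i$ was opened and were never released. For an effective law and rational $\alpha$, the moves can be carried out by an algorithm.*

**Proof:** Finitely many independent rows remain independent when restricted to a suitable finite set of coordinates. Their products with a function $h$ supported on that set can therefore be prescribed at will, and small products can be obtained with small $h$.

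In the $n$th move, $n\ge1$, we replace $v$ by $v+h$. We take $\|h\|\le2^{-n-2}$, and also so small that each of the finitely many positive slacks retains at least the fraction $1-2^{-n-2}$ of its value.

To release $p$, take $m_p\cdot h<0$ and make the products with all other tight rows zero.

To open $s$, make the products with the tight rows zero and make $m_{sk}\cdot(v+h)$ rational for $k\in J$. Let $w_{sk}$ be this rational number. For $k\notin J$, let $w_{sk}$ be a rational number exceeding $m_{sk}\cdot(v+h)$ by an amount in $(0,\frac12]$.

Since always $\|v\|\le\frac14$, every cost lies in $[-1,1]$. The functions $v$ converge uniformly, so each slack converges. A slack which is once positive has a positive limit, because $\prod_n(1-2^{-n-2})>0$. Every state retains a tight pair. The limit of $v$ therefore satisfies (1) and equals $V$, and the description of $O(i)$ follows.

In the effective case we take $h=0$ in an opening, and find $h$ in a release by rational linear algebra. This proves the lemma.

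Now suppose $d(f)=\infty$, and extend the rows of $f$ by further rows to a basis of $U$. Each $K_i$ is finite, so among the added rows are rows $m_{x_nk_n}$, $n=0,1,\ldots$, at distinct states $x_n$. We claim that for any random procedures $\mu_0,\mu_1,\ldots$ there is a $w\in W$ such that

$$\mu_n\{\text{procedures that solve }w\}\le\tfrac34\qquad\text{for every }n.\tag{4}$$

At stage $s$, open $s$ with $J=\{f(s),k_n\}$ if $s=x_n$, and with $J=\{f(s)\}$ otherwise. Then examine each $x_n\le s$ which still has two tight decisions. Let $\pi$ be the $\mu_n$-probability that an answer at $x_n$ has been given on the basis of the costs assigned so far. If $\pi\ge\frac12$, release whichever of the two decisions has been named with the greater probability, or either one if the probabilities are equal.

If a release occurs at $x_n$, the answer there is wrong with $\mu_n$-probability at least $\pi/2\ge\frac14$. If none occurs, then with probability at least $\frac12$ no answer is ever given there. This proves (4).

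We pass to probability zero by the density argument familiar in recursion theory (cf. [9]). Given $\mu$, let the $\mu_n$ run through its conditional distributions on the cylinder sets of positive measure, and choose $w$ as in (4). The procedures which solve $w$ form a Borel set. If its $\mu$-measure were positive, the martingale convergence theorem would give a cylinder on which its conditional measure exceeds $\frac34$. This contradicts (4), and proves (c).

Finally, if $d(f)\ge1$ there is at least one pair $(x_0,k_0)$ as above. Take $\mu_0$ concentrated on a single procedure. The same construction gives a $w$ which that procedure does not solve. This is the necessity in (a), and Theorem 2 is proved.

We turn to algorithms. An *effective graph* $G$ assigns to each $i$ a finite set $N(i)\subset I$ which contains $i$ and is listed by an algorithm. A law is *on* $G$ if $q_{ij}(k)>0$ implies $j\in N(i)$. A *ray* is an infinite sequence of distinct states with $i_{n+1}\in N(i_n)$ for every $n$.

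**Theorem 3:** *Let $G$ be an effective graph and let $\alpha$ be rational.*

*(a) If $G$ has no infinite family of pairwise disjoint rays, then every effective law on $G$, with every effective cost, has a computable optimal stationary rule.*

*(b) Otherwise there are an effective law on $G$ and an effective cost for which no computable rule is optimal. The law can be chosen with $K_i=2$ and with $q_{ij}(k)>0$ for all $j\in N(i)$ and both $k$.*

**Proof:** We first relate rays to defects, which gives (a). In (b) the rays need not be computable, so the states $x_n$ of the preceding proof are not available to an algorithm. We shall instead keep a tie at every state that still appears usable, and break it just before the state ceases to be so.

We use M. Hall's theorem [8]: a family of finite sets has a system of distinct representatives if, for every $n$, any $n$ of the sets together contain at least $n$ elements.

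**Lemma 4.** *If a law on $G$ has a stationary rule $f$ with $d(f)=\infty$, then $G$ has an infinite family of disjoint rays.*

**Proof:** Extend the rows of $f$ by unit vectors $e_x$, $x\in X$, to a basis of the finitely supported vectors. Since $d(f)=\infty$, the set $X$ is infinite. By independence, the supports of the basis vectors satisfy Hall's condition.

The representative of $e_x$ must be $x$. Let $\sigma(i)\in N(i)$ be the representative of $m_{if(i)}$. Then $\sigma$ is one-to-one and its range misses $X$. Consequently $\sigma^a(x)=\sigma^b(y)$, with $x,y\in X$, forces $a=b$ and $x=y$. The orbits of the points of $X$ are the required rays. This proves the lemma.

Part (a) follows from Lemma 4 and Theorem 1. For (b) we need an effective form of the relation between generic matrices and distinct representatives (Edmonds [6]).

**Lemma 5.** *There is an effective law on $G$, with $K_i=2$ and with each $q_{i\cdot}(k)$ having support $N(i)$, such that the following holds. A finite set of pairs has independent rows if and only if the sets $N(i)$, taken once for each pair $(i,k)$ in it, have distinct representatives.*

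**Proof:** Necessity follows from Hall's theorem. For sufficiency, choose the rows one at a time. Call a square submatrix *admissible* if its rows can be matched with its columns so that each row $(i,k)$ receives a column in $N(i)$. We keep all admissible determinants non-zero.

A new row $m=e_i-\alpha q$ creates finitely many admissible submatrices. Each of their determinants is a linear form in the entries $m(j)$, $j\in N(i)$. The form is non-zero, because the cofactor at the column matched with the new row is, up to sign, an earlier admissible determinant or the empty determinant 1.

As $q$ ranges over the strictly positive distributions on $N(i)$, the row $m$ ranges over a relatively open subset of the hyperplane $\sum_jm(j)=1-\alpha$. No non-zero linear form vanishes identically on this hyperplane. Hence some rational $q$ makes all the new determinants non-zero, and a search finds one. This proves the lemma.

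Fix this law. Observe that

$$\text{independence of a set of rows depends only on how many are taken at each state.}\tag{5}$$

Take an infinite family of disjoint rays, and let $X$ be the set of their initial states. Let $\sigma(i)$ be the successor of $i$ if $i$ is on one of the rays, and let $\sigma(i)=i$ otherwise. Represent $(i,1)$ by $\sigma(i)$ for $i\in I$, and $(x,2)$ by $x$ for $x\in X$. These representatives are distinct. By Lemma 5 the rule $f\equiv1$ has infinite defect.

Let $C_s$ be the set of $x<s$ such that

$$m_{x2}\in\operatorname{span}\big(\{m_{i1}:i<s\}\cup\{m_{y2}:y<x\}\big).$$

The sets $C_s$ are computable and increase with $s$. By their definition,

$$\text{the rows }m_{i1}\ (i<s)\text{ and }m_{x2}\ (x<s,\ x\notin C_s)\text{ are independent.}\tag{6}$$

Put $C=\bigcup_sC_s$. Induction on $x$ shows that the rows $m_{x2}$, $x\notin C$, span $U$ modulo $U_f$. Thus $C$ has an infinite complement.

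It follows that $C$ is contained in a recursively enumerable set $A$ which is not recursive. Indeed, if $C$ is not recursive, take $A=C$. If it is recursive, add to it the image of the halting set under the increasing enumeration of its complement. Choose a computable increasing sequence of finite sets $A_s$, with union $A$, such that

$$C_s\subset A_s\subset\{0,\ldots,s-1\}.$$

We now construct the costs by the method of Friedberg's splitting theorem [7]. Let $\varphi_0,\varphi_1,\ldots$ be a standard list of the partial computable functions. At the start of stage $s$, the states less than $s$ will be open, and exactly those outside $A_s$ will have two tight decisions. Stage $s$ has two steps.

1. Treat in turn each $x<s$ belonging to $A_{s+1}\setminus A_s$. Look for the least index $e\le s$, not yet marked, such that $\varphi_e(x)$ halts within $s$ steps with value 1 or 2. If there is one, release the pair $(x,\varphi_e(x))$ and mark $e$. If there is none, release $(x,2)$.
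2. Open $s$, with $J=\{1\}$ if $s\in A_{s+1}$ and with $J=\{1,2\}$ otherwise.

The opening is permitted by (5) and by (6) for $s+1$, since after it the states with two tight decisions all lie outside $C_{s+1}$. By Lemma 3 we obtain an effective cost.

Suppose that $\varphi_e$ is an optimal stationary rule. Then $e$ is never marked, since a released decision is not optimal. Choose $s_0\ge e$ so that no index less than $e$ is marked at stage $s_0$ or later.

Given $x$, compute an $s\ge\max(s_0,x+1)$ such that $\varphi_e(x)$ halts within $s$ steps. If $x$ belonged to $A_{t+1}\setminus A_t$ for some $t\ge s$, then some index not exceeding $e$ would be marked at stage $t$. This is impossible. Hence $x\in A$ if and only if $x\in A_s$, and so $A$ is recursive. This contradiction proves Theorem 3.

The law in Theorem 3 was chosen to suit the proof. On a lattice there is no need to choose it. A *controlled random walk* has state space $\mathbb Z^r$, identified with $I$ by a computable enumeration, and law $q_{xy}(k)=q_k(y-x)$, $k=1,\ldots,K$.

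**Theorem 4:** *Let $\alpha$ be rational. Let the step distributions $q_1,\ldots,q_K$ be rational, of finite support, and not all equal. If $r=1$, every effective cost has a computable optimal stationary rule. If $r\ge2$, there is an effective cost for which no computable rule is optimal.*

**Proof:** Let $r=1$, let $b$ bound the length of a step, and take $N(i)=\{j:|j-i|\le b\}$. Given finitely many disjoint rays, choose a finite interval containing their initial states. Their first states outside the interval are distinct and lie in a set of size $2b$. There are thus at most $2b$ disjoint rays, and Theorem 3(a) applies.

Let $r\ge2$. Identify finitely supported vectors with real Laurent polynomials in $z_1,\ldots,z_r$. These form a unique factorization domain whose units are the non-zero multiples of monomials. The row $m_{xk}$ becomes $z^xM_k$, where

$$M_k=1-\alpha\sum_yq_k(y)z^y .$$

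Number the decisions so that $q_1\ne q_2$. The polynomials $M_1$ and $M_2$ cannot each divide the other. For in that case $M_2=cz^aM_1$, and evaluation at $(1,\ldots,1)$ gives $c=1$. Each $M_k$ has its only positive coefficient at the origin, so $a=0$, whence $q_1=q_2$.

We may therefore assume that $M_1$ does not divide $M_2$. Then $Q=M_1/\gcd(M_1,M_2)$ is not a unit, so two of its terms have different exponents in some variable $z_j$. Choose $l\ne j$.

The difference between the largest and smallest exponents of $z_j$ is additive under multiplication, and it is positive for $Q$. Hence $Q$ divides no non-zero polynomial in $z_l$ alone. On the other hand, a relation

$$B(z)M_1+D(z_l)M_2=0$$

implies that $Q$ divides $D$. Thus $D=0$, and then $B=0$.

Let $x_n$ be $n$ times the $l$th unit vector. We have shown that the rows $m_{x1}$, $x\in\mathbb Z^r$, together with the rows $m_{x_n2}$, $n\ge0$, are independent.

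Open the states in order, with $J=\{1,2\}$ at the $x_n$ and with $J=\{1\}$ elsewhere. After the $s$th opening, examine each open $x_n$ which still has two tight decisions. If $\varphi_n(x_n)$ halts within $s$ steps with value 1 or 2, release that decision at $x_n$. By Lemma 3 the resulting cost is effective, and for every $n$ the value $\varphi_n(x_n)$ is either undefined or outside $O(x_n)$. This proves Theorem 4.

## 4. Remarks

The obstruction concerns exact optimality only. For any law and any $\varepsilon>0$, Lemma 1 finds at each state a decision with $\delta_{ik}\le(1-\alpha)\varepsilon$. By (2) the resulting rule is $\varepsilon$-optimal, and in the effective case it is computable.

Fixing the initial state does not remove the obstruction. Suppose, in Theorem 3(b), that every state can be reached from 0 in $G$, and that a computable rule $R$ attains $V(0)$. Given $x$, find a path from 0 to $x$. At each of its states in turn, including $x$, find a decision to which $R$ gives positive probability. The resulting history has positive probability, so by (2) its last decision lies in $O(x)$. This would give a computable optimal stationary rule. Hence no computable rule attains even $V(0)$.

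When the rows have finite support, the defect has an analytic meaning. Let $H_f$ be the space of all solutions, with no restriction on growth, of

$$h(i)=\alpha\sum_jq_{ij}(f(i))\,h(j),\qquad i\in I.$$

By duality, $d(f)$ is the dimension, finite or infinite, of $H_f/\bigcap_gH_g$, where $g$ runs over the stationary rules. The only bounded solution is zero. Thus, although all the costs are bounded, it is the unbounded solutions which determine whether an optimal rule can be found.

Theorem 2 settles the question of information for every individual law. The question of algorithms is settled above for graphs and for random walks. For an individual effective law, Theorem 1 shows that an infinite defect is necessary for the existence of an effective cost with no computable optimal rule. We have not determined whether it is always sufficient.
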